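# The Limits of Width and Depth for Large-batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches save communication in distributed stochastic gradient descent (SGD), but only up to a critical batch size. Guarantees for this size at random weights suggest that wide, shallow networks are the most suitable for large batches. We determine how far such guarantees can be improved by *any* choice of weights. For ReLU networks trained on a grid of $n$ points in fixed dimension $d\ge2$ with generic labels, we find, up to logarithmic factors, the best local convergence rate of mini-batch SGD over all differentiable interpolating solutions. With two layers, $\Omega(n^{1+1/d})$ iterations are needed at every width and every batch size, and batch size one attains this bound. With three layers of width $K\ge\tilde\Omega(\sqrt n)$, the critical batch size is $\tilde\Theta(\min\{n,K^d/n^{(d-1)/2}\})$. With four or more layers, $O(n)$ parameters give linear speedup up to the full batch, even at constant width.

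## 1 Introduction

In distributed mini-batch SGD, the workers compute $B$ gradients and then synchronize. Each iteration costs a round of communication, so one hopes that doubling $B$ halves the number of iterations. This holds up to a critical batch size, beyond which the extra gradients are wasted [2, 3, 4].

Chen, Wang, Zhao, Papailiopoulos and Koutris [1] asked how this threshold depends on the shape of a neural network. They estimate it through *gradient diversity* [2] at random weights. For linear networks of width $K$, depth $L$ and input dimension $d$, they obtain a lower bound of order $dK/(dL+K)$. They also treat two-layer networks with bounded odd activations. Their bounds favor width over depth and saturate at order $d$. They close by proposing to tune a network so that it can use large batches.

A calculation at random weights cannot tell whether a limitation belongs to the architecture or to the weights. Rescaling neurons, moving their kinks, or adding neurons that cancel can change the speed of SGD without changing a single prediction on the data. We therefore ask:

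> *Given a width and a depth, how fast can large-batch training be at the best possible weights?*

**Our contribution** We answer this question for ReLU networks on grid data, for the final phase of training. Let $T_B$ be the number of iterations per constant-factor decrease of the loss near an interpolating solution, with both the solution and the step size chosen optimally. Let $B^*=T_1/T_n$ be the speedup available from batching. For a budget of $\tilde\Theta(n)$ parameters, which is essentially the least that fits generic labels, our upper and lower bounds match up to logarithms:

| Depth $L$ | Width | Iterations $T_B$ | Critical batch size $B^*$ |
|---|---|---|---|
| $2$ | $n$ | $n^{1+1/d}$ | $1$ |
| $3$ | $\sqrt n$ | $n^{3/(2d)}\,(n/B+\sqrt n)$ | $\sqrt n$ |
| $4\le L\le n$ | $\sqrt{n/L}$ | $n/B$ | $n$ |

Our main theorem gives the whole trade-off between width, batch size and iterations for three layers. Width about $\sqrt n$ suffices to fit the data, but width $\tilde\Theta(n^{(d+1)/(2d)})$ is necessary and sufficient to converge in $\tilde O(1)$ epochs. The exponent comes from the geometry of convex bodies.

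The lower bounds assume nothing about the size or distribution of the weights, or about how the solution was found. The upper bounds use specially designed weights, some very large. They do not contradict the experiments in [1], which do not optimize over the weights. They show that the ranking of architectures observed there is reversed when each architecture is given its best weights.

## 2 Related Work

**Mini-batch** Ma, Bassily and Belkin [3] and Jain et al. [4] express the critical batch size of least squares through the spectrum of the Hessian. Wu, Ma and E [5] and Wu and Su [6] study the stability of SGD near interpolating solutions, including the role of the trace. Lemma 1 below is a version of these known arguments. Our work is to determine which spectra an architecture can have.

**Gradient Diversity** Yin et al. [2] introduced gradient diversity, and [1] related it to width and depth. Sankararaman et al. [7] reached similar conclusions through gradient confusion, and showed that orthogonal initialization removes the dependence on depth for linear networks. These results give sufficient conditions for fast training. They do not rule out faster training at other weights.

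**Width vs Depth in Neural Networks** At random initialization, depth can improve the conditioning of the neural tangent kernel [8] of a wide network [9, 10]. Its smallest eigenvalue is bounded in [11, 12, 13]. The ill-conditioning of shallow ReLU features is quantified in [14, 15] for regularly or randomly placed neurons. Recent papers optimize conditioning over the symmetries of a given network [16, 17], and [18] finds the optimal conditioning over certain splittings and rescalings of a particular shallow network. To our knowledge, no earlier work gives matching bounds over all interpolating weights, or a separation of this kind between three and four layers.

Yun, Sra and Jadbabaie [19] show that $O(n)$ parameters can fit $n$ labels with three or more layers, so capacity does not explain our separation. Lee et al. [20] prove that specially initialized narrow networks are trainable by gradient flow as the depth tends to infinity. Like [19, 20], our deep construction carries the input and a running sum through the layers. It attains a nearly scalar kernel with the optimal order of parameters. Cancelling pairs of neurons and output scaling are standard devices of lazy training [21].

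## 3 Setup and Preliminaries

Throughout, $d\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $d$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log n$ that depend only on $d$. The *grid* is $X=\{1/m,2/m,\dots,1\}^d$, with $n=m^d$ and $m$ sufficiently large.

**Mini-batch SGD** Let $f_i(\mathbf w)=\frac12(\hat y_i(\mathbf w)-y_i)^2$ and $F=\frac1n\sum_if_i$. For a batch size $1\le B\le n$ and a constant step size $\gamma$, one iteration is
$$\mathbf w_{t+1}=\mathbf w_t-\gamma\sum_{k=1}^B\nabla f_{i_k}(\mathbf w_t),$$
with fresh independent uniform indices $i_k\in[n]$, as in [1].

**Fully-connected Neural Networks** A network of depth $L$ and width $K$ has $L-1$ hidden layers of $K$ neurons each:
$$h^0=x,\qquad h^\ell=(W_\ell h^{\ell-1}+b_\ell)_+,\qquad \hat y=W_Lh^{L-1}+b_L .$$
All weights and biases are trained. We call $\mathbf w$ *regular* if no preactivation vanishes at a data point. Regular points form an open set on which the predictions are smooth in $\mathbf w$. A *solution* is a regular point with $F=0$.

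Let $J$ be the Jacobian of $(\hat y_1,\dots,\hat y_n)$ with respect to $\mathbf w$. The tangent kernel is $G=JJ^\top$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. By Sard's theorem, for Lebesgue-almost every label vector $y$, every solution of every architecture has $G\succ0$. We call such labels *generic*. A lower bound must exclude some labels, since a constant can be fitted by the output bias alone.

**Gradient diversity and speed of convergence** With residuals $r=\hat y-y\neq0$, the batch size bound of [1, 2] is
$$B_{\mathcal S}(\mathbf w)=\frac{n\sum_i\|\nabla f_i\|^2}{\|\sum_i\nabla f_i\|^2}=\frac{n\sum_ir_i^2G_{ii}}{r^\top Gr}\ \ge\ \frac{n\min_iG_{ii}}{\lambda_{\max}}.\tag{1}$$
This quantity only certifies that a batch size is safe. To prove impossibility results we measure convergence itself.

**Definition 1.** For a solution $\mathbf w^*$, let
$$\rho_B=\inf_{\gamma>0,\ t\ge1}\ \limsup_{\mathbf w_0\to\mathbf w^*,\ F(\mathbf w_0)>0}\left(\frac{\mathbb E F(\mathbf w_t)}{F(\mathbf w_0)}\right)^{1/t},\qquad T_B(\mathbf w^*)=\frac1{1-\rho_B}.$$
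Let $T_B(L,K)$ be the infimum of $T_B(\mathbf w^*)$ over all solutions of depth $L$ and width $K$, or $\infty$ if there are none.

Thus, near $\mathbf w^*$, tuned SGD takes about $T_B(\mathbf w^*)\log(1/\epsilon)$ iterations to shrink the expected loss by a small factor $\epsilon$ from a worst-case start.

**Lemma 1.** *At a solution with $G\succ0$,*
$$\frac{\max\{\lambda_{\max},\ \operatorname{tr}G/B\}}{4\lambda_{\min}}\ \le\ T_B(\mathbf w^*)\ \le\ \frac{\lambda_{\max}+n\max_iG_{ii}/B}{\lambda_{\min}}.$$
*In particular, $T_B(L,K)\ge n/(4B)$ for generic labels.*

## 4 Main Results

We treat two layers, three layers, and then all larger depths. The proofs are in the Appendix.

**Warmup: 2-Layer Neural Networks**

**Theorem 1.** *Let the inputs be the grid. For generic labels and all $K$ and $B$,*
$$T_B(2,K)\ge c\,n^{1+1/d}.$$
*For all labels, all $B$ and all $K\ge8n$, we have $T_B(2,K)\le C\,n^{1+1/d}$.*

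The lower bound involves neither $K$ nor $B$. Unlimited width and full batches cannot beat well-tuned serial SGD at width $8n$ by more than a factor depending on $d$. So for two-layer ReLU networks, a ceiling on the speedup in terms of the input dimension, as suggested in [1], survives optimization over the weights.

**3-Layer Neural Networks**

With one more layer, width matters, and we can say exactly how much.

**Theorem 2.** *Let the inputs be the grid, and put*
$$\nu=\max\left\{1,\ \frac{n^{(d+1)/(2d)}}{K}\right\}.$$

*(i) For generic labels and all $K$ and $B$,*
$$T_B(3,K)\ge\tilde\Omega\left(\nu^3\,\frac nB+\nu^{d+3}\right).$$

*(ii) If $K\ge C\sqrt n\log^{d+2}n$, then for all labels there is a solution $\mathbf w^*$ such that, for all $B$,*
$$T_B(\mathbf w^*)\le\tilde O\left(\nu^3\,\frac nB+\nu^{d+3}\right).$$
*Moreover, $B_{\mathcal S}(\mathbf w)\ge\tilde\Omega(n/\nu^d)$ for all $\mathbf w$ near $\mathbf w^*$ with $F(\mathbf w)>0$.*

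Generic labels have no solution when $K<c\sqrt n$. The theorem therefore covers all widths except a polylogarithmic window. In the range of (ii), the critical batch size is
$$B^*=\tilde\Theta(n/\nu^d)=\tilde\Theta\left(\min\left\{n,\ K\,(K^2/n)^{(d-1)/2}\right\}\right).$$
It equals the width when the network barely fits the data, and then grows as the $d$-th power of the width. In the plane, for example, $B^*\approx K^2/\sqrt n$ until $K\approx n^{3/4}$.

Here is the idea behind the formula. The norm of the first hidden layer is a convex function of the input. Counting parameters shows that only about $\Lambda=K^2/n$ of its dyadic levels can matter. Most of each level is covered by $O(\Lambda^{(d-1)/2})$ convex patches. On one patch, the gradients of $\hat y$ with respect to the weights of one second-layer neuron are all correlated with a common direction. This leaves about $K\Lambda^{(d-1)/2}$ directions in which gradients can be diverse. The matching construction makes the level sets behave like paraboloids.

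**Multilayer Neural Networks**

From depth four on, only the number of parameters matters, and the inputs can be arbitrary.

**Theorem 3.** *Take any $n$ distinct inputs. Let $L\ge4$ and $K\ge11$ satisfy*
$$(L-3)\left\lfloor\frac{K-4}{7}\right\rfloor^2\ge n.$$

*(i) For all labels and all $B$, we have $T_B(L,K)\le1+n/B$. For every $\epsilon>0$ there is a solution near which $B_{\mathcal S}(\mathbf w)\ge(1-\epsilon)n$ whenever $F(\mathbf w)>0$.*

*(ii) For all $Y,\delta>0$ there are an initialization and a step size, independent of the labels and of $B$, with the following property. If $\|y\|\le Y$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for all $t$,*
$$\mathbb E[F(\mathbf w_t)\mathbf 1_{\mathcal E}]\le e^{-Bt/(4n)}F(\mathbf w_0).$$

The rate is optimal up to a constant by Lemma 1. So is the parameter count, since generic labels require $n$ parameters. On the grid, four layers need $\Theta(n)$ parameters to converge in $\tilde O(1)$ epochs per constant factor, three layers need $\tilde\Theta(n^{1+1/d})$, and two layers cannot do so at any size.

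## 5 Conclusion

We determined the best local rate of mini-batch SGD that ReLU networks of a given shape can attain on grid data. Extra width is useless with two layers, raises the critical batch size polynomially with three, and can be traded freely for depth with four or more.

The lower bounds concern constant step sizes, regular solutions and fixed dimension. We have not treated momentum, step-size schedules, minimizers with a data point on a kink, or the optimal trade-off between two hidden layers of unequal width. It is also open whether the upper bounds can be attained with moderate weights or with solutions that generalize well.

## A Proofs for the Preliminaries

**Proof of Lemma 1.** Let the diagonal matrix $D$ count how often each example occurs in a batch. One iteration moves $\mathbf w$ by $-\gamma J(\mathbf w)^\top Dr$. As $\mathbf w\to\mathbf w^*$, it therefore replaces $r$ by $(I-\gamma GD)r+o(\|r\|)$. Since $J(\mathbf w^*)$ is onto, residuals of every direction occur arbitrarily close to $\mathbf w^*$. So the limit superior in Definition 1 equals $\theta_t^{1/t}$, where
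$$\theta_t=\max_{\|r\|=1}\mathbb E\|(I-\gamma GD_t)\cdots(I-\gamma GD_1)r\|^2 .$$
This sequence is submultiplicative. Hence $\rho(\gamma):=\inf_t\theta_t^{1/t}=\lim_t\theta_t^{1/t}$, and the limit is unaffected by a change of norm.

In the variable $G^{-1/2}r$, the update is the symmetric matrix $A=I-\gamma H$, where $H=G^{1/2}DG^{1/2}$. The map $\mathcal T(\Sigma)=\mathbb E[A\Sigma A]$ on symmetric matrices preserves the semidefinite order. Thus $\rho(\gamma)=\lim_t\|\mathcal T^t(I)\|^{1/t}$ is its spectral radius. Also, $\mathcal T$ is self-adjoint for the trace inner product. Put $\eta=\gamma B/n$, and note that
$$\mathbb EH=\frac BnG,\qquad \mathbb EH^2=\frac BnG^{1/2}\operatorname{diag}(G)\,G^{1/2}+\frac{B(B-1)}{n^2}G^2 .$$

For the upper bound, let $S=\lambda_{\max}+n\max_iG_{ii}/B$ and $\eta=1/S$. Then $\mathcal T(I)\preceq I-2\eta G+\eta^2SG=I-G/S$, so $\rho(\gamma)\le1-\lambda_{\min}/S$.

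For the lower bound, suppose $\rho(\gamma)<1$. Jensen's inequality gives $\rho(\gamma)\ge(1-\eta\lambda)^2$ for each eigenvalue $\lambda$ of $G$. Hence $\eta<2/\lambda_{\max}$ and $1-\rho(\gamma)\le2\eta\lambda_{\min}$. Self-adjointness gives $\operatorname{tr}\mathcal T(I)\le n$, that is, $\gamma\operatorname{tr}\mathbb EH^2\le2\operatorname{tr}\mathbb EH$. Since
$$\operatorname{tr}\mathbb EH^2\ge\frac Bn\sum_iG_{ii}^2\ge B(\operatorname{tr}G/n)^2,$$
we also get $\eta\le2B/\operatorname{tr}G$. Substituting the two bounds on $\eta$ proves the claim. ∎

The next lemma lets our constructions ignore the labels. Write $G^{\rm hid}$ for the part of $G$ contributed by layers $1,\dots,L-1$.

**Lemma 2.** *Let $\mathbf w^0$ be regular, with zero output on the data and $G^{\rm hid}(\mathbf w^0)\succ0$. For every $y$ and all large $\alpha$, there are solutions $\mathbf w^\alpha$ with $G(\mathbf w^\alpha)/\alpha^2\to G^{\rm hid}(\mathbf w^0)$ as $\alpha\to\infty$.*

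**Proof.** The prediction map is a submersion at $\mathbf w^0$. So there are regular points tending to $\mathbf w^0$ with predictions $y/\alpha$. Multiply their last layer by $\alpha$. This multiplies the predictions and the hidden-layer columns of $J$ by $\alpha$, and leaves the other columns unchanged. ∎

In all constructions, unspecified weights are zero and unused neurons have bias $-1$.

## B Proofs for 2-Layer Neural Networks

**Lower bound in Theorem 1.** Every column of $J$, viewed as a function on $X$, has the form $\phi=\psi\mathbf 1_H$. Here $\psi$ is affine, and $H$ is the set where another affine function is positive.

Split each coordinate range into three nearly equal intervals. This divides $X$ into $3^d$ boxes. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each box. Its rank is $3^d(d+1)$.

Choose uniformly three consecutive points $x^-,x,x^+$ of the central box, on a line parallel to the first axis. Put $z=e_{x^-}-2e_x+e_{x^+}$. Then $\langle z,\phi\rangle=0$ unless $H$ splits the triple, which happens for at most two triples on each line. Hence
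$$\mathbb E\langle z,\phi\rangle^2\le\frac Cm\max_X\psi^2 .$$

The left side vanishes unless $H$ meets the central box. In that case $H$ contains a whole corner box: move each coordinate in the direction in which the function defining $H$ does not decrease. The mean of $\psi^2$ over a corner box is at least $c\max_X\psi^2$, because $\psi$ is affine and the coordinates on the box are independent with variance at least $c$. Thus $\|\Pi\phi\|^2\ge cn\max_X\psi^2$.

In all cases, $\mathbb E\langle z,\phi\rangle^2\le C\|\Pi\phi\|^2/(mn)$. Summing over the columns,
$$6\lambda_{\min}\le\mathbb E\,z^\top Gz\le\frac{C}{mn}\operatorname{tr}(\Pi G)\le\frac{C'}{mn}\lambda_{\max}.$$
Lemma 1 gives $T_B\ge cmn=cn^{1+1/d}$. ∎

**Upper bound in Theorem 1.** Let $R=2\sqrt d$. Take $\theta$ uniform on the unit sphere and $t$ uniform on $[-R,R]$. Put $H=\{x:\langle\theta,x\rangle>t\}$ and $\Gamma=\mathbb E[\mathbf 1_H\mathbf 1_H^\top]$. We claim that $\Gamma\succeq(c/m)I$. This is essentially a classical bound on halfspace discrepancy and distance matrices [22, 23], and on the grid it has a short proof.

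For $z\in\mathbb R^X$, let $\hat z(\xi)=\sum_xz_xe^{i\langle\xi,x\rangle}$. Since $H\supset X$ with probability at least $1/4$, we have $z^\top\Gamma z\ge\hat z(0)^2/4$. Also,
$$\int_{-R}^R\langle z,\mathbf 1_H\rangle e^{i\omega t}dt=\frac{\hat z(\omega\theta)-e^{-i\omega R}\hat z(0)}{i\omega}.$$
Apply Plancherel's identity, substitute $\xi=\omega\theta$, and keep only the cube $[2\pi m,4\pi m]^d$. The mean of $|\hat z|^2$ on this cube is $\|z\|^2$, so
$$z^\top\Gamma z\ge c\int_{[2\pi m,4\pi m]^d}\frac{|\hat z(\xi)-e^{-i\|\xi\|R}\hat z(0)|^2}{\|\xi\|^{d+1}}d\xi\ge\frac{c'}m\left(\tfrac12\|z\|^2-\hat z(0)^2\right).$$
The two lower bounds on $z^\top\Gamma z$ together prove the claim.

By [24], any finite sum $\Gamma=\sum_kv_kv_k^\top$ with $v_k\in\mathbb R^n$ has a nonnegative reweighting $\Gamma'$ with at most $4n$ terms and $\Gamma\preceq\Gamma'\preceq9\Gamma$. In our case $\Gamma'=\sum_ka_k^2\mathbf 1_{H_k}\mathbf 1_{H_k}^\top$, where the boundaries of the $H_k$ avoid $X$.

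For each $k$, use two identical neurons active on $H_k$, with output weights $\pm a_k$. The output is zero, and $G^{\rm hid}_{xx'}=2\Gamma'_{xx'}(1+\langle x,x'\rangle)$. So $G^{\rm hid}\succeq2\Gamma'\succeq(c/m)I$, and its diagonal is at most $18(1+d)$. Lemmas 1 and 2, with $\lambda_{\max}\le\operatorname{tr}G$, give $T_B\le Cmn$. ∎

## C Proofs for 3-Layer Neural Networks

### C.1 Notations and Models

In this section we use integer coordinates, so $X=[m]^d$. This only rescales the columns of $J$ that belong to $W_1$, and their scale plays no role below.

Let $h=(h_0,\dots,h_K)$ consist of the constant $h_0=1$ and the first hidden layer. Write $h_k=(\psi_k)_+$ with $\psi_k$ affine. The function $g=\|h\|$ is convex, because each $h_k$ is convex and nonnegative. The *level* of a number $a>0$ is $\lceil\log_2a\rceil$. The level of a point $x$ is the level of $g(x)$.

Second-layer neurons are called *gates*. Gate $j$ has output weight $a_j$ and is active on a set $A_j\subset X$. Its weights and bias contribute the columns
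$$J_{x,(j,k)}=a_j\,h_k(x)\,\mathbf 1[x\in A_j],\qquad 0\le k\le K.\tag{2}$$
There are $(d+2)K+1$ other columns.

For a convex body $Q$ and $x\in Q$, let $\mathcal M(x)=(Q-x)\cap(x-Q)$. This is the *Macbeath region* of $x$, centered at the origin. We use one published fact: if $\operatorname{vol}Q=1$, the points with $\operatorname{vol}\mathcal M(x)\le v$ form a set of volume at most $Cv^{2/(d+1)}$. This is the upper bound on the wet part, combined with the comparison between minimal caps and Macbeath regions [25, 26]. By scaling, every convex body $Q\subset[0,m+1]^d$ satisfies
$$\operatorname{vol}\{x\in Q:\operatorname{vol}\mathcal M(x)\le vn\}\le Cnv^{2/(d+1)}\qquad(v>0).\tag{3}$$

### C.2 Some Helper Lemmas

**Lemma 3.** *The positive values of an affine function on $X$ have at most $C\log n$ distinct levels.*

**Proof.** Put $Z=(d+1)!\,m^{d+1}$. If there are more than $C\log n$ levels, we can choose $d+2$ points with positive values, each value more than $(d+2)Z$ times the previous one. By Cramer's rule, the corresponding vectors $(x,1)\in\mathbb Z^{d+1}$ satisfy a nontrivial integer relation with coefficients of absolute value at most $Z$. The values satisfy the same relation. But the largest value with a nonzero coefficient outweighs all the other terms, a contradiction. ∎

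The next lemma is a standard property of Macbeath regions, going back to [27].

**Lemma 4.** *If $x'\in x+t\mathcal M(x)$ with $0\le t<1$, then $(1-t)\mathcal M(x)\subset\mathcal M(x')\subset(1+t)\mathcal M(x)$. If $x+\frac15\mathcal M(x)$ meets $z+\frac15\mathcal M(z)$, then $x\in z+\frac12\mathcal M(z)$.*

**Proof.** Write $x'=x+tv$ with $v\in\mathcal M(x)$. The two inclusions follow from convexity and the identities
$$x'\pm(1-t)w=t(x+v)+(1-t)(x\pm w),\qquad x\pm\frac w{1+t}=\frac{(x'\pm w)+t(x-v)}{1+t}.$$
Applying them at a common point of the two regions gives $\mathcal M(x)\subset\frac32\mathcal M(z)$. Hence $x-z\in(\frac15+\frac3{10})\mathcal M(z)$. ∎

The following lemma describes an arbitrary ReLU layer on most of the grid.

**Lemma 5.** *Let $s,\Lambda\ge1$ satisfy $s\Lambda\le cm$, and let $\mathcal L$ be a set of at most $\Lambda$ levels. There is a set $U\subset X$ with $|U|\ge n/2$ and the following property. For each $\ell\in\mathcal L$, the points of $U$ of level $\ell$ can be partitioned into at most $C\Lambda^{(d-1)/2}$ patches. For each patch $E$:*

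*(a) there is a unit vector $u$ with $\langle u,h(x)\rangle\ge g(x)/4$ for all $x\in E$;*

*(b) there are vectors $\tilde h(x)$, $x\in E$, that span at most $Cs^d$ dimensions and satisfy $\|h(x)-\tilde h(x)\|^2\le Cs^{-3}g(x)^2$.*

**Proof.** When treating level $\ell$, we take Macbeath regions in the convex set $Q_\ell=\{x\in[0,m+1]^d:g(x)\le2^\ell\}$. Fix a small constant $c_0$, and put $\delta=c_0m/\Lambda$ and $v_0=(c_0/\Lambda)^{(d+1)/2}$. We choose the constant in the hypothesis so that $\delta\ge3ds$.

*Step 1: removing points near the boundary.* For each $\ell\in\mathcal L$, discard every grid point $x$ of level $\ell$ for which some $x\pm\delta e_i$ lies outside $Q_\ell$. An axis-parallel line meets $Q_\ell$ in a segment. So we discard at most $2d(\delta+1)m^{d-1}\le Cc_0n/\Lambda$ points. For each remaining point, $\mathcal M(x)$ contains $[-\delta/d,\delta/d]^d$, and hence
$$[-\tfrac12,\tfrac12]^d\subset\tfrac1{6s}\mathcal M(x).\tag{4}$$

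Next discard the points with $\operatorname{vol}\mathcal M(x)\le v_0n$. By (4) and Lemma 4, the unit cubes around them lie in the set in (3) with $v=2^dv_0$. So there are at most $Cc_0n/\Lambda$ of them. For small $c_0$, we have discarded at most $n/4$ points over all of $\mathcal L$.

*Step 2: forming patches.* Among the remaining points of level $\ell$, choose a maximal set of centers $z$ whose regions $z+\frac15\mathcal M(z)$ are disjoint. By Lemma 4, we can assign each remaining point $x$ to a center $z$ with $x\in z+\frac12\mathcal M(z)$. The points assigned to one center form a patch.

Consider the centers with $vn<\operatorname{vol}\mathcal M(z)\le2vn$. Their disjoint regions have volume at least $5^{-d}vn$ each. By Lemma 4, they lie in the set in (3) with parameter $2^{d+1}v$. So there are at most $Cv^{-(d-1)/(d+1)}$ such centers. Summing over $v=v_0,2v_0,4v_0,\dots$ gives at most $C\Lambda^{(d-1)/2}$ patches.

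*Step 3: proof of (a).* Let $x=z+tv$ with $v\in\mathcal M(z)$ and $0\le t\le\frac12$. Convexity gives $h(x)\ge(1+t)h(z)-t\,h(z-v)$ in each coordinate. The unit vector $u=h(z)/g(z)$ has nonnegative coordinates, so
$$\langle u,h(x)\rangle\ge(1+t)2^{\ell-1}-t2^\ell\ge2^{\ell-2}\ge g(x)/4 .$$
This proves (a). It also shows that $2^{\ell-2}\le g\le2^\ell$ on $z+\frac15\mathcal M(z)$. A point therefore lies in at most three of these regions, over all levels, and
$$\sum_{\text{all centers }z}\operatorname{vol}\mathcal M(z)\le Cn.\tag{5}$$

*Step 4: proof of (b).* Fix a patch $E$ with center $z$. Write $\mathcal M=\mathcal M(z)$ and $\beta_k=\max_{v\in\mathcal M}\langle\nabla\psi_k,v\rangle$, with maximizer $v_k$. Call $k$ *crossing* if $\psi_k$ vanishes somewhere in $z+\frac12\mathcal M$.

For a crossing $k$ we have $\psi_k(z)\ge-\beta_k/2$. Hence $\psi_k\ge\beta_k/4$ on $z+\frac78v_k+\frac18\mathcal M$, which occupies a fraction $8^{-d}$ of $z+\mathcal M$. Averaging the inequality $g^2\le4^\ell$ over $z+\mathcal M$ gives
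$$\sum_{k\text{ crossing}}\beta_k^2\le C4^\ell.\tag{6}$$

Take a maximal $1/s$-separated subset of $E$ in the norm with unit ball $\mathcal M$. It has at most $(s+1)^d$ points. For $x\in E$, choose a point $x_0$ of this subset within distance $1/s$, and put
$$\tilde h_k(x)=\psi_k(x)\,\mathbf 1[\psi_k(x_0)>0].$$
For each $x_0$ this is an affine map of $x$. So the vectors $\tilde h(x)$ span at most $(d+1)(s+1)^d$ dimensions.

If $\tilde h_k(x)\ne h_k(x)$, then $\psi_k$ vanishes between $x_0$ and $x$. In that case $k$ is crossing, and the error is $|\psi_k(x)|\le\beta_k/s$. By (4), the unit cubes around such points $x$ lie in the part of $z+\mathcal M$ where $|\psi_k|\le2\beta_k/s$. This slab has volume at most $C\operatorname{vol}(\mathcal M)/s$, because $\psi_k$ ranges over an interval of length $2\beta_k$ on the convex body $z+\mathcal M$. With (6), we get
$$\sum_{x\in E}\frac{\|h(x)-\tilde h(x)\|^2}{g(x)^2}\le Cs^{-3}\operatorname{vol}\mathcal M .$$
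By (5), the sum over all patches is at most $Cs^{-3}n$. Markov's inequality gives (b) after we discard at most $n/4$ further points. Let $U$ consist of all grid points that were not discarded. ∎

### C.3 Main Proof: The Lower Bound

If $\nu<\log^2n$, Theorem 2(i) follows from $T_B\ge n/(4B)$. Assume otherwise, so that $K=m^{(d+1)/2}/\nu\le n^{3/4}$. Fix a solution. Since $G\succ0$, there are at least $n$ parameters. Hence $K^2\ge cn$ and $\nu\le C\sqrt m$.

Put $\lambda=\lambda_{\max}$ and $s=\nu/\log^2n$. Call a number *negligible* if its absolute value is at most $n^{-10}\sqrt\lambda$. We ignore gates with $a_j=0$.

*Step 1: few levels matter.* For $x\in A_j$, formula (2) gives $|a_j|g(x)\le\sqrt{G_{xx}}\le\sqrt\lambda$. Let $\ell_j$ be the level of $\sqrt\lambda/|a_j|$, and let $I_j$ be the set of integers in $[\ell_j-10\log_2n-1,\ \ell_j]$. For $x\in A_j$, the number $a_jg(x)$ is negligible unless the level of $g(x)$ lies in $I_j$. The same holds with $h_k(x)$ in place of $g(x)$.

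Call $k$ *relevant* to gate $j$ if column $(j,k)$ has a non-negligible entry. Then $I_j$ contains the level of a positive value of $h_k$ on $X$. By Lemma 3, the gates to which a given $k$ is relevant have at most $C\log^2n$ distinct values of $\ell_j$.

Call a gate *heavy* if more than $n/(16K)$ indices are relevant to it, and *light* otherwise. Counting pairs $(k,\ell_j)$ shows that the heavy gates have at most $CK^2\log^2n/n$ distinct values of $\ell_j$. The union $\mathcal L$ of their sets $I_j$ therefore has size at most
$$\Lambda:=\frac{CK^2\log^3n}{n}=\frac{Cm\log^3n}{\nu^2}.$$

We have $s,\Lambda\ge1$ and $s\Lambda=o(m)$, so Lemma 5 applies. Let $\mathcal P$ be the set of pairs $(j,E)$ in which $j$ is heavy and $E$ is a patch with level in $I_j$. Then
$$|\mathcal P|\le CK\Lambda^{(d-1)/2}\log n\le Cn\nu^{-d}\log^{(3d-1)/2}n=o(n/s^d).\tag{7}$$

*Step 2: a low-rank approximation.* Let $J_U$ consist of the rows of $J$ indexed by $U$. Form a matrix $\tilde J$ from $J_U$ as follows.

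- Keep the $(d+2)K+1$ columns that are not of the form (2).
- For a light gate, keep the relevant columns and set the others to zero.
- For a heavy gate $j$, replace $a_jh(x)$ by $a_j\tilde h(x)$ whenever $x\in E\cap A_j$ with $(j,E)\in\mathcal P$. Set its other entries to zero.

By Lemma 5(b) and (7),
$$\operatorname{rank}\tilde J\le(d+2)K+1+n/16+C|\mathcal P|s^d\le n/4 .$$
Every entry that we set to zero was negligible, and there are at most $n^3$ of them. On the other hand, $J_U$ has at least $n/2$ singular values, all at least $\sqrt{\lambda_{\min}}$. The Eckart–Young theorem gives
$$\frac n4\lambda_{\min}\le\|J_U-\tilde J\|_F^2\le Cs^{-3}\tau+n^{-17}\lambda,\qquad \tau:=\sum_{(j,E)\in\mathcal P}\ \sum_{x\in E\cap A_j}a_j^2g(x)^2.\tag{8}$$

*Step 3: two bounds on $\tau$.* By (2), $\tau\le\operatorname{tr}G$. Now fix $(j,E)\in\mathcal P$. Place the vector $u$ of Lemma 5(a) in the coordinates of gate $j$, and apply $J$ to the resulting unit vector. This gives
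$$\lambda\ge\sum_{x\in E\cap A_j}a_j^2\langle u,h(x)\rangle^2\ge\frac1{16}\sum_{x\in E\cap A_j}a_j^2g(x)^2 .$$
Hence $\tau\le16|\mathcal P|\lambda\le n\lambda/s^d$.

Substitute each bound on $\tau$ into (8). The last term of (8) can be absorbed, because $\lambda\le\operatorname{tr}G$ and $s^{d+3}\le n^2$. We obtain
$$\frac{\operatorname{tr}G}{\lambda_{\min}}\ge cns^3,\qquad\frac{\lambda_{\max}}{\lambda_{\min}}\ge cs^{d+3}.$$
Lemma 1 now proves Theorem 2(i). ∎

### C.4 Main Proof: The Upper Bound

Fix an integer $1\le s\le\sqrt m$, and let $P=\lceil\sqrt m\rceil$. Divide $X$ into *classes* according to $x_1,\dots,x_{d-1}$ modulo $P$ and $x_d$ modulo $s$. Introduce the coordinates
$$u=\frac{(x_1,\dots,x_{d-1})}{s\sqrt m},\qquad v=\frac{x_d}{s^2}+\|u\|^2\in(0,dm/s^2].$$
Within a class, $u$ lies in a translated cubic lattice of spacing at least $1/s$. For each fixed $u$, the coordinate $v$ lies in a translate of $\frac1s\mathbb Z$.

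*Step 1: the features.* For $\xi\in\mathbb R^{d-1}$ and $t\in\mathbb R$, the quantity $r=v-\|u-\xi\|^2-t$ is affine in $x$. Define
$$\phi_{\xi,t}(x)=e^{t-v}r_+=e^{-\|u-\xi\|^2}e^{-r}r_+ .$$
Thus $e^v\phi_{\xi,t}$ is the output of a ReLU neuron. Summing and integrating the last expression gives
$$0\le\phi_{\xi,t}\le1,\qquad\sum_{x\text{ in one class}}\phi_{\xi,t}(x)\le Cs^d,\qquad\iint\phi_{\xi,t}(x)\,d\xi\,dt\le C.\tag{9}$$

Choose a constant $A$ with $\sum_{k\in\mathbb Z^{d-1}\setminus\{0\}}e^{-A^2\|k\|^2/2}\le\frac12$, and put $\Delta=1/(2(A+2\pi)s)$. Define
$$\chi_{\xi,t}=\phi_{\xi,t}-2e^{-\Delta}\phi_{\xi,t+\Delta}+e^{-2\Delta}\phi_{\xi,t+2\Delta}=e^{-\|u-\xi\|^2}b(r).$$
Here $b(r)$ is $e^{-r}$ times the hat function of height $\Delta$ on $[0,2\Delta]$. In a class, at most one point with a given $u$ lies in the support of $\chi_{\xi,t}$. So the restriction of $\chi_{\xi,t}$ to a class satisfies
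$$\|\chi_{\xi,t}\|^2\le Cs^{d-1}\Delta^2\le Cs^{d-3}.\tag{10}$$

*Step 2: a Fourier estimate.* We claim that every vector $z$ supported on one class satisfies
$$\iint\langle z,\chi_{\xi,t}\rangle^2\,d\xi\,dt\ge cs^{-3}\|z\|^2.\tag{11}$$
Let $\hat b(\omega)=\int b(r)e^{-i\omega r}dr$. Let $Z_u(\omega)=\sum z_xe^{i\omega v}$, summed over the points with the given $u$. Then
$$\int\langle z,\chi_{\xi,t}\rangle e^{i\omega t}dt=\hat b(\omega)\sum_uZ_u(\omega)\,e^{-(1+i\omega)\|u-\xi\|^2}.$$
By Plancherel's identity and a Gaussian integral in $\xi$, the left side of (11) equals
$$\frac{(\pi/2)^{(d-1)/2}}{2\pi}\int|\hat b(\omega)|^2\sum_{u,u'}Z_u(\omega)\overline{Z_{u'}(\omega)}\,e^{-(1+\omega^2)\|u-u'\|^2/2}\,d\omega .$$
The integrand is nonnegative, so we may restrict to $As\le\omega\le(A+2\pi)s$. On this interval:

- $|\hat b(\omega)|\ge c\Delta^2$, because $|\omega r|\le1$ on the support of $b$;
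- the double sum is at least $\frac12\sum_u|Z_u|^2$, by diagonal dominance and the choice of $A$;
- the integral of $\sum_u|Z_u|^2$ is $2\pi s\|z\|^2$, by orthogonality.

Since $\Delta^4s\ge cs^{-3}$, this proves (11).

Now let
$$\mathcal D=[-\log n,\ \sqrt m/s+\log n]^{d-1}\times[-\log^2n-1,\ dm/s^2].$$
If $(\xi,t)\notin\mathcal D$ and $\chi_{\xi,t}(x)\ne0$, then $\|u-\xi\|\ge\log n$. Hence the complement of $\mathcal D$ contributes at most $Cne^{-\log^2n}\|z\|^2$ to (11). So (11) also holds for the integral over $\mathcal D$, with a smaller constant. Considering the region $\|u-\xi\|\le1$, $1\le r\le2$ shows that $\iint_{\mathcal D}\phi_{\xi,t}(x)^2\ge c$ for every $x$. Finally, $\operatorname{vol}\mathcal D\le C(\sqrt m/s)^{d+1}\log^{d+1}n$.

*Step 3: sampling the features.* Draw $N=\lceil C_1s^d\log n\cdot\operatorname{vol}\mathcal D\rceil$ independent uniform points of $\mathcal D$, where $C_1$ is a large constant. Put $\mu=N/\operatorname{vol}\mathcal D$. Let $\Phi$ consist of the $3N$ functions $\phi$ that make up the sampled functions $\chi$.

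We use the matrix Chernoff bound [28] in the following form. Suppose independent positive semidefinite matrices have dimension at most $n$ and norm at most $R$, and their sum has mean at least $aI$. Then their sum is at least $\frac a2I$, except with probability at most $ne^{-a/(8R)}$.

By (10) and (11), this applies to $\sum\chi\chi^\top$ on each class, with $a=c\mu s^{-3}$ and $R=Cs^{d-3}$. We also apply scalar Chernoff bounds at each point $x$, using (9) and the lower bound on $\iint_{\mathcal D}\phi^2$. A union bound shows that, with positive probability,
$$\sum\chi\chi^\top\succeq c\mu s^{-3}I\ \text{ on every class},\qquad c\mu\le\sum_{\phi\in\Phi}\phi(x)^2\le\sum_{\phi\in\Phi}\phi(x)\le C\mu\ \text{ for every }x.$$
Almost surely no kink meets $X$. Fix a sample with all these properties.

Let $\Gamma$ be $\sum_{\phi\in\Phi}\phi\phi^\top$ with the entries between different classes set to zero. By Cauchy–Schwarz, $\sum\chi\chi^\top\preceq6\sum\phi\phi^\top$. The row sums of $\Gamma$ are bounded using (9). We obtain
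$$\lambda_{\min}(\Gamma)\ge c\mu s^{-3},\qquad c\mu\le\Gamma_{xx}\le C\mu,\qquad\lambda_{\max}(\Gamma)\le C\mu s^d.\tag{12}$$

*Step 4: the network.* Let $M$ be large. The first layer contains the neurons $Me^v\phi$ for $\phi\in\Phi$, all with zero outgoing weights. It also contains the $dm$ neurons $(x_e-i+\frac12)_+$ for $e\le d$ and $i\le m$. On $X$, the latter span every sum of functions of single coordinates.

For each class and each integer $1\le j\le\lceil dm/s^2\rceil$, the second layer contains two identical gates with output weights $\pm e^{-j}$. Their preactivation is
$$j+\frac1{2ms^2}-v-(j+1)\cdot\#\{\text{coordinates of }x\text{ whose residue differs from the class}\}.$$
This is a sum of functions of single coordinates. Since $ms^2v$ is an integer, it never vanishes on $X$. It is positive exactly at the points of the class with $v\le j$.

The network is regular and has zero output. By (2), as $M\to\infty$,
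$$\frac{G^{\rm hid}}{2M^2}\to\sum_jS_j\Gamma S_j,\qquad S_j=\operatorname{diag}\big(e^{v-j}\mathbf 1[v\le j]\big).$$
Since $e^{-2}I\preceq\sum_jS_j^2\preceq2I$, the limit also satisfies (12), with different constants. Fix a large $M$. By Lemmas 1 and 2 and by (1), every label vector has a solution $\mathbf w^*$ with
$$T_B(\mathbf w^*)\le C\left(s^3\frac nB+s^{d+3}\right),\qquad B_{\mathcal S}\ge cn/s^d\ \text{ near }\mathbf w^*.$$

The two hidden layers use $3N+dm$ and at most $2P^{d-1}s\lceil dm/s^2\rceil$ neurons. Both numbers are at most $C_2m^{(d+1)/2}\log^{d+2}n/s$. Choose
$$s=\lceil C_2m^{(d+1)/2}\log^{d+2}n/K\rceil=\tilde O(\nu).$$
The hypothesis on $K$ ensures $s\le\sqrt m$, and the network fits in width $K$. This proves Theorem 2(ii). ∎

## D Proofs for Multilayer Neural Networks

### D.1 The Construction

**Lemma 6.** *Under the hypotheses of Theorem 3, there are regular networks with zero output on the data and $G^{\rm hid}=2M^4I+O(M^2)$ as $M\to\infty$. The implied constant may depend on the inputs and the architecture.*

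**Proof.** Let $q=\lfloor(K-4)/7\rfloor$. Choose an affine function $u$ that is positive and injective on the inputs, and sort the inputs by $u$. Divide them into at most $L-3$ consecutive *blocks*. Divide each block into at most $q$ consecutive *groups* of at most $q$ points. A point is determined by its block $\ell$, its group $k$, and its rank $j$ within the group.

Each hidden layer has one neuron that carries $u$. It also has one *accumulator*, which equals $1$ in the first layer and is passed on with weight $1$. The output reads the last accumulator with weight $1$ and has bias $-1$. Block $\ell$ uses three layers.

- *Layer $\ell$* contains neurons $(u-t)_+$ for two distinct knots $t$ in each gap before, between and after the groups of the block. Two such neurons generate any function that vanishes left of the gap and is affine in $u$ right of it. Hence a preactivation in the next layer can be any function that is affine in $u$ on each group and equals $-1$ outside the block.
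- *Layer $\ell+1$* contains, for each group $k$, a neuron $\chi_k$ with preactivation $M$ on that group and $-1$ elsewhere. For each $j\le q$, it also contains neurons $p_j$ and $p_j'$. Their preactivations are at least $2$ at the points of the block with rank above $j$ and below $j$, respectively, and are negative elsewhere.
- *Layer $\ell+2$* contains, for each $j$, two identical gates with preactivation $1-p_j-p_j'$. Within the block, they are active exactly at rank $j$. They feed the next accumulator, or the output if $\ell+2=L-1$, with weights $\pm M$.

Each layer uses at most $2(q+1)+3q+2q+2\le K$ neurons. The network is regular, and its output is zero because the paired gates cancel.

The derivative of $\hat y$ with respect to a preactivation is $\pm M$ for an active gate and $1$ for an accumulator. For all other hidden neurons it is zero, again by cancellation. The only neuron values that depend on $M$ are those of the $\chi_k$.

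So for each of the two weights from $\chi_k$ to a gate of rank $j$ in block $\ell$, the derivative of $\hat y$ is $\pm M^2$ at the point $(\ell,k,j)$ and zero at all other points. Every other hidden-layer derivative is $O(M)$. ∎

### D.2 Main Proof

Part (i) of Theorem 3 follows from Lemmas 1, 2 and 6 and from (1).

For part (ii), let $\epsilon=1/(4n^2)$. Fix $M$ with $\|G^{\rm hid}/(2M^4)-I\|\le\epsilon/2$. Obtain $\mathbf w_0$ by multiplying the last layer by $\alpha$, and put $\beta=2M^4\alpha^2$. The initial residual is $-y$.

There is a ball around $\mathbf w_0$, with radius independent of $\alpha$, that consists of regular points and satisfies
$$\|J(\mathbf w)J(\mathbf w')^\top/\beta-I\|\le\epsilon$$
for all $\mathbf w,\mathbf w'$ in the ball and all large $\alpha$. Indeed, the hidden-layer columns of $J(\mathbf w)/\alpha$ are those of a network close to the one in Lemma 6, and the other columns are $O(1/\alpha)$.

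Take $\gamma=1/(2\beta)$. Let $\mathcal E_t$ be the event that $\mathbf w_0,\dots,\mathbf w_t$ lie in the ball. On $\mathcal E_{t+1}$, integrating $J$ along the step gives
$$\|r_{t+1}-(I-D/2)r_t\|\le\tfrac12\epsilon n\|r_t\|\le\frac{B}{8n}\|r_t\|,$$
where $D$ is the count matrix of the batch. Each $D_{ii}$ is binomial with mean $B/n\le1$, so $\mathbb E(1-D_{ii}/2)^2\le1-B/(2n)$. Minkowski's inequality and induction yield
$$\mathbb E[\|r_t\|^2\mathbf 1_{\mathcal E_t}]\le\left(1-\frac B{8n}\right)^{2t}\|y\|^2\le e^{-Bt/(4n)}\|y\|^2 .$$

On $\mathcal E_t$, the next step has length at most $n\|r_t\|/\sqrt\beta$. The expected path length up to and including the first exit from the ball is therefore at most $8n^2Y/\sqrt\beta$. This tends to zero as $\alpha\to\infty$. By Markov's inequality, $\mathcal E=\bigcap_t\mathcal E_t$ has probability at least $1-\delta$ once $\alpha$ is large enough, uniformly in $B$ and in $\|y\|\le Y$. ∎
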